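\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Completion of Low-Rank Submatrices when Most Rows and Columns Are Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlier Pursuit and its successors recover a low-rank matrix when some of its columns are corrupted. In collaborative filtering and in gene expression data, however, a linear model often describes only some of the points on only some of the coordinates. The inliers then form a submatrix, and most rows and most columns are outliers. Even for a fully observed matrix, the known general methods for finding such a submatrix take time exponential in its rank.

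We give a deterministic polynomial-time algorithm for completing these submatrices. Fix $\delta>0$. From $n\cdot\mathrm{poly}(r)$ random entries of an {\it arbitrary} $n\times n$ integer matrix, it computes {\it exactly} all but $\delta n^2$ entries of {\it every} submatrix of rank at most $r$. The degree of the polynomial in the sample size depends on $\delta$. There is no assumption on incoherence, on conditioning, or on the entries outside the submatrix, and the method is stable under noise. If the submatrix has linear size and is in general position, and the outliers are slightly perturbed, a randomized extension recovers the entire submatrix and identifies every outlier row and column. The proof shows that a stationary point of a rescaled log-determinant objective either fits a constant fraction of the matrix, or yields a small partition that is correlated with every large low-rank submatrix.
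\end{abstract}

\section{Introduction}

We study the following question. An $m\times n$ data matrix $M$ contains a submatrix
$$
M_{I\times J}=L,\qquad \rank(L)\le r,
$$
where $I$ and $J$ hold a constant fraction, say one percent, of the rows and of the columns. The sets $I$ and $J$ are unknown, $L$ is otherwise unrestricted, and an adversary chooses all the other entries. We see only a small sample of $M$. Is there an efficient algorithm that fills in the missing entries of $L$ {\em exactly}?

Xu, Caramanis and Sanghavi \cite{XCS} treat the fully observed problem in which $I$ contains all the rows. Their convex program, Outlier Pursuit, finds $J$ and the column space of $L$ when the outlier fraction is $O(1/(\mu r))$, where $\mu$ measures incoherence. They name robust collaborative filtering, with most entries missing, as the next goal. In that application one cannot count on the outliers being rare, or on their being confined to columns. A low-rank model may describe one community of users on one family of items. Everything else, whether malicious or just different, is then an outlier.

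Having outliers in both directions removes the usual starting points. No column lies in the true subspace, since even the columns in $J$ are corrupted in most coordinates. If $M$ is square, $I$ and $J$ hold less than half of the indices, and the outliers are generic, then $M$ is nonsingular. The leading singular vectors need not help either, because the adversary can cover $L$ with many layers of structure at very different scales.

{\em Our results:} We show that the problem is nevertheless tractable. One run of our algorithm completes all large low-rank submatrices of $M$ at once, exactly, apart from an arbitrarily small constant fraction of entries. For a square matrix, the number of samples per row is polynomial in $r$. It does not depend on the dimension, the magnitude of the entries, or the accuracy. With noise, the error is at most the noise level times a factor independent of $m$, $n$ and $r$. When the submatrix is in general position and the outliers are generic, we also obtain both outputs of Outlier Pursuit: the exact column space and the identity of every outlier. This holds for any constant inlier fraction, and for ranks up to a small power of the dimension.

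\subsection*{Related Work}

Chen, Xu, Caramanis and Sanghavi \cite{CXCS} extended Outlier Pursuit to entries observed with probability $p$. They recover an incoherent matrix when the fraction of corrupted columns is of order $p/((\mu r)^{3/2}\log^3 n)$. Klopp, Lounici and Tsybakov \cite{KLT} give approximate recovery bounds with noise. The decompositions of \cite{CSPW,CLMW} allow entrywise errors that are sparse in every row and column, or randomly located.

A majority of outliers can be handled when only columns are corrupted. With full observation, Hardt and Moitra \cite{HM} do so under a general position assumption once the inlier fraction exceeds $r/m$; see \cite{LZ} for Tyler's estimator. List-decodable subspace recovery \cite{BK,RY} instead makes distributional assumptions on the inliers. Steinhardt, Valiant and Charikar \cite{SVC} allow sparse ratings and a dishonest majority of raters, and recover an approximate ranking.

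The goal of completing most of an arbitrary low-rank matrix to high precision is due to Kelner, Li, Liu, Sidford and Tian \cite{KLLST}. They achieve it without outliers, from a nearly optimal number of samples. Where the results above apply, their bounds are much better than ours.

Low-rank submatrices are studied in \cite{Rangan,DV,RCT,CGM}. The methods of \cite{Rangan,DV,RCT} rely on very small rank, on a random background, or on the submatrix dominating the spectrum. Ruchansky, Crovella and Terzi \cite{RCT} describe the problem as open for both fully and partially observed matrices. Sampling methods such as \cite{CGM} look for a singular $(r+1)\times(r+1)$ seed. At inlier fraction $\alpha$ this takes about $\alpha^{-2(r+1)}$ trials, and the seed must be fully observed. We know of no earlier guarantee that is polynomial in $r$ for arbitrary $L$ and a majority of outliers in both directions.

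Several of our ingredients are borrowed. The objective is a variant of the log-determinant heuristic \cite{FHB} and its smoothed versions \cite{KV}. Rescaling to equalize leverage goes back to Tyler \cite{Tyler} and Forster \cite{Forster}. It has been used for outliers \cite{HM}, for coherent matrix completion \cite{WZZ}, and for rank lower bounds \cite{BDWY}. Lemma~\ref{lem.reg} is a weak regularity lemma \cite{FK} with an entropy potential, as in \cite{MS,Pascadi}. Lemma~\ref{lem.margin} is a standard type of margin bound \cite{SS}. As in \cite{XCS}, the analysis uses an oracle problem that knows the inliers. The main new step is Theorem~\ref{thm.dichotomy}, which shows that a failed fit reveals information about $I$ and $J$.

\section{Problem Setup}

A {\em rectangle} is a set $A\times B\subseteq[m]\times[n]$. The {\em area} of a set of positions is its cardinality divided by $mn$. We observe $M$ on a set $\Omega$, and we are given a rank bound $r\ge1$ and a tolerance $\delta\in(0,1/2]$.

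Let $\Omega_0$ contain each position independently with probability $p$. We call $I\times J$ {\em sampled} if $\Omega\supseteq\Omega_0\cap(I\times J)$. In the usual model $\Omega=\Omega_0$, and every rectangle is sampled. Our definition also lets the adversary decide which entries to reveal outside $I\times J$, and reveal additional entries inside it.

For noisy data it is convenient to describe the observations by weights.

\begin{definition}
A {\em pattern of discrepancy $\omega$} is an entrywise nonnegative $W\in\R^{m\times n}$ such that
$$
\frac1{mn}\sum_{i,j}(W_{ij}-1)x_iy_j\le\omega\qquad\text{for all }x\in[-1,1]^m,\ y\in[-1,1]^n .
$$
The entries of $M$ are needed only where $W_{ij}>0$.
\end{definition}

Full observation corresponds to $W=1$ and $\omega=0$. By Bernstein's inequality and a union bound over sign vectors, $\one_{\Omega_0}/p$ has discrepancy $\omega$ with high probability once $p\min(m,n)\ge C/\omega^2$. Normalized adjacency matrices of expanders give deterministic examples.

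\subsection{What can be recovered?}

Without further assumptions, some entries must be given up. A single unobserved entry of $L$ can be changed at the cost of raising the rank by one. Even for incoherent $L$, a fraction $2p/(\mu r)$ of corrupted columns rules out complete recovery \cite[Theorem 2]{CXCS}.

We also cannot ask for the sets $I$ and $J$ in the worst case. Under the Small Set Expansion Hypothesis it is NP-hard, for every $\delta>0$, to distinguish matrices with a zero submatrix of side $(1/2-\delta)n$ from matrices with none of side $\delta n$ \cite[Lemma 9]{Man}.

Our worst-case goal is therefore to compute the {\em values} in all but $\delta mn$ positions of $I\times J$. We ask for $I$, $J$ and all of $L$ only when the outliers are generic.

{\bf Other Notation and Preliminaries:} For a matrix $F$ on a rectangle $A\times B$, or for a vector, $\av{F}$ is the average of its entries. Inside $\av{\cdot}$, products of equally sized matrices are entrywise; elsewhere we write $\circ$ for this product. Scalar functions act entrywise, except for the spectral function $f$ below. We put
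$$
\ol F=\frac{F}{\sqrt{|A||B|}},\qquad \|F\|_2=\av{F^2}^{1/2}=\|\ol F\|_F,\qquad \|F\|_W=\av{WF^2}^{1/2},
$$
so that $\av{FH}=\tr(\ol F^\top\ol H)$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The cut norm $\cut F$ is the maximum of $\av{F\,(xy^\top)}$ over vectors with entries in $[-1,1]$. The max-norm $\mx F$ is the minimum, over factorizations $F=F_1F_2^\top$, of the product of the largest Euclidean row norms of $F_1$ and $F_2$. The diagonal matrix with diagonal $u$ is $D_u$. Logarithms are natural, and $C$ denotes an absolute constant whose value may change.

\section{Main Results and Consequences}

\subsection{Algorithm}

The algorithm, which we call {\it Block Pursuit}, works on rectangles called {\em cells}. On each cell it fits a low-rank model, while lowering the weights of rows and columns that are expensive to fit. It keeps the fit on the rows and columns that end at full weight, and splits the rest into smaller cells. Its parameters are
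\begin{equation}\label{eq.par}
\begin{gathered}
\eta=\delta/5,\qquad \eps=c\eta^3,\qquad k=\lceil r/\eps^3\rceil,\qquad t=k^4,\\
T=\lceil 3/(\eps^2\eta)\rceil,\qquad \beta=k^{-\lceil C_1T/\eps^2\rceil},\qquad \omega=\beta^2,
\end{gathered}
\end{equation}
where $c$ is a small and $C_1$ a large absolute constant. Thus $1/\omega=(r/\delta)^{O(\delta^{-13})}$.

{\bf The objective.} Define
$$
g(\sigma)=\min\{mn\sigma,\ \max(\sigma,1/k),\ 1/\sigma\},\qquad f(x)=\int_0^{\sqrt x}g(\sigma)\,d\sigma,
$$
$$
\ell(x)=\frac{t^2}{2}\log\Big(1+\frac{x^2}{t^2}\Big),\qquad \psi(x)=\ell'(x)=\frac{x}{1+x^2/t^2},\qquad \phi(x)=x\psi(x).
$$
On a cell $A\times B$, the variables are a matrix $X$ and weights $u_i,v_j\in\{1,\frac12,\frac14,\dots\}$. Put
$$
Y=D_uXD_v,\qquad Z=\ol Y,\qquad E=D_u(M-X)D_v,
$$
and
\begin{equation}\label{eq.obj}
\Phi(X,u,v)=\tr f(Z^\top Z)+\av{W\ell(E)}-k\av{\log u}-k\av{\log v}.
\end{equation}
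The first term is logarithmic in the large singular values of $Z$, so it acts like a rank penalty. On small singular values it acts like a weak, smoothed nuclear norm.

{\bf Balancing.} Let $G$ be obtained from $Z$ by replacing each singular value $\sigma$ with $g(\sigma)$. Define $P$, $Q$ and $\Gamma$ by
$$
P=GZ^\top,\qquad Q=G^\top Z,\qquad \ol\Gamma=\ol{W\circ\psi(E)}-G.
$$
The {\em load} of row $i$ is
$$
h_i=|A|P_{ii}+\frac1{|B|}\sum_{j\in B}W_{ij}\phi(E_{ij}),
$$
and the load of a column is defined symmetrically using $Q$. To {\em balance} the cell, start from $X=0$ and unit weights, and make the following moves, one at a time, until none applies.
\begin{enumerate}
\item[(a)] If a row or column has load above $2k$, halve its weight.
\item[(b)] If a row or column has weight below $1$ and load below $k/4$, double its weight.
\item[(c)] If $\|\Gamma\|_2>1$, change $X$ so that $Y$ becomes $Y+\Gamma/(3mn)$.
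\end{enumerate}

{\bf Splitting.} After balancing, write $Z=Z_1+Z_2$, where $Z_1=U\Sigma V^\top$ collects the singular values larger than $1$. Write $Y=Y_1+Y_2$ accordingly. We form three nonnegative matrices, on $A\times A$, $B\times B$ and $A\times B$:
\begin{equation}\label{eq.kernels}
K_1=\frac{|A|^2}{k}P\circ P,\qquad K_2=\frac{|B|^2}{k}Q\circ Q,\qquad
(K_3)_{ij}=\frac{W_{ij}}{k}\cdot\frac{(E+Y_2)_{ij}^2}{1+E_{ij}^2/t^2}.
\end{equation}
The cell is split along weak regularity partitions of these matrices.

\begin{algorithm}[h]
\caption{Block Pursuit}
{\bf Input:} a pattern $W$, the entries of $M$ on its support, $r$, $\delta$, and an accuracy $\xi>0$.

Multiply $M$ by $s=\sqrt{\eps\eta k}/\xi$. Start with $\hat X=0$ and the cell $[m]\times[n]$ at depth $0$. {\em Process} every cell $A\times B$ of depth less than $T$ and area at least $\beta$ as follows.
\begin{enumerate}
\item Balance the cell. Let $A^\circ$ and $B^\circ$ be the rows and columns of weight $1$.
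\item Set $\hat X=Y_1/s$ on $A^\circ\times B^\circ$.
\item Apply Lemma~\ref{lem.reg} to $K_1,K_2,K_3$. Let $\mathcal A$ be the common refinement of the resulting partitions of $A$ and of $\{A^\circ,A\setminus A^\circ\}$. Define $\mathcal B$ likewise. The children of the cell are the products of a part of $\mathcal A$ and a part of $\mathcal B$ that do not lie in $A^\circ\times B^\circ$.
\end{enumerate}
{\bf Output:} $\hat X$.
\end{algorithm}

In the noiseless case we compute $W$ from $\Omega$ by the convex program (\ref{eq.sdp}) below and put zeros in the unobserved positions. We then run Block Pursuit with $\xi=k^{-3}$ and round $\hat X$ to the nearest integers.

\subsection{Performance}

Throughout, $R=(r/\delta)^{C/\delta^{13}}$ for a sufficiently large absolute constant $C$.

\begin{theorem}[Noiseless Case]\label{thm.exact}
Let $p\ge R/\min(m,n)$. With probability at least $1-2e^{-(m+n)}$ over $\Omega_0$, the following holds for every integer matrix $M$ and every $\Omega$. For every sampled rectangle $I\times J$ with $\rank(M_{I\times J})\le r$, the rounded output of Block Pursuit equals $M$ in all but at most $\delta mn$ positions of $I\times J$. The algorithm is deterministic, and its running time is polynomial in $m$, $n$ and the bit length of the observed entries.
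\end{theorem}

For example, if $|I|\ge\alpha m$ and $|J|\ge\alpha n$, then the choice $\delta=\alpha^2/100$ recovers $99\%$ of the submatrix exactly. The adversary may choose $M$, $I$ and $J$ after seeing $\Omega_0$. The same output serves all low-rank submatrices, however they overlap. Integrality is used only for the final rounding. For real data we have the next result.

\begin{theorem}[Noisy Case]\label{thm.noise}
Let $W$ be any pattern of discrepancy $\omega$, with $\omega$ as in (\ref{eq.par}), and let $M\in\R^{m\times n}$. Block Pursuit runs in time polynomial in $m$, $n$, $r$, $1/\delta$ and $\log(2+\max_{ij}|M_{ij}|/\xi)$, and its output has rank at most $R$. Suppose that $M=L+N+S$ on a rectangle $I\times J$, where
$$
\rank(L)\le r,\qquad \frac1{mn}\sum_{I\times J}W_{ij}N_{ij}^2\le\xi^2,\qquad \frac1{mn}\sum_{I\times J:\ S_{ij}\ne0}W_{ij}\le\omega .
$$
Then there is a set $\mathcal G\subseteq I\times J$, omitting at most $\delta mn$ positions of $I\times J$, with
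$$
\Big(\frac1{mn}\sum_{\mathcal G}(\hat X_{ij}-L_{ij})^2\Big)^{1/2}\le \frac{C\xi}{\delta^{5}}.
$$
\end{theorem}

Our last result identifies the outliers. Its assumption on them is met by adversarial values whose last $O(\log mn)$ bits have been randomized.

\begin{theorem}[Generic Outliers]\label{thm.generic}
Fix $I$ and $J$ with $|I|\ge\alpha m$ and $|J|\ge\alpha n$. Let $M_{I\times J}=L$ be an integer matrix of rank $r$ whose $r\times r$ minors are all nonzero. Suppose that the other entries of $M$ are independent random integers, none of which takes any one value with probability above $(mn)^{-2}$. Let each entry be observed independently with probability
$$
p\ge(2r/\alpha)^{C/\alpha^{26}}\,\frac{\log(mn)}{\min(m,n)}.
$$
Given $r$, $\alpha$ and $p$, a randomized polynomial-time algorithm outputs $I$, $J$ and $L$ exactly, with probability at least $0.9$.
\end{theorem}

For a fully observed square matrix and fixed $\alpha$, this covers ranks up to $n^{c(\alpha)}$ for some $c(\alpha)>0$. Searching for a seed takes polynomial time only for $r=O(\log n)$. Theorem~\ref{thm.generic} is proved in Appendix~\ref{app.generic}.

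\section{Proof of Theorem~\ref{thm.exact}}\label{sec.proof}

The objective (\ref{eq.obj}) is not convex. When most entries are outliers, balancing may well end with all weights tiny and nothing recovered. We do not try to exclude this outcome. We show that when it happens, the density of $I$ or of $J$ varies noticeably among the children of the cell. Densities lie in $[0,1]$, so on average this can happen only a bounded number of times.

\subsection*{Roadmap of the Proof}
\begin{enumerate}
\item We show that balancing terminates, and that the rescaled fit is incoherent regardless of $M$.
\item We use an oracle problem to show that the rescaled fit is close to the rescaled $L$, after removing a few rows and columns.
\item We prove that either half of the rows and half of the columns keep full weight, or the partitions $\mathcal A,\mathcal B$ are correlated with $I,J$.
\item We sum over the cells, and finally construct $W$ from $\Omega$.
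\end{enumerate}

In this section the constants $C$ and $O(\cdot)$ do not depend on $c$ or $C_1$. We absorb the factor $s$ into $M$ and $L$. We use without comment that $k$ is large, that $r\le\eps k$, and that
$$
|\psi'|\le1,\quad |\psi|\le \frac t2,\quad |\psi(x)-x|\le\frac{|x|^3}{t^2},\quad \tfrac12\min(x^2,t^2)\le\phi(x)\le\min(x^2,t^2).
$$
The facts in the first lemma are known; see \cite{AN,SS}.

\begin{lemma}\label{lem.known}
\begin{enumerate}
\item We have $|F_{ij}|\le\mx F$ and $\mx{F\circ H}\le\mx F\mx H$. Multiplying rows or columns by numbers in $[-1,1]$ does not increase the max-norm.
\item (Grothendieck's inequality.) If $\mx F\le1$, then $F/2$ is a convex combination of matrices $xy^\top$ with sign vectors $x,y$. Hence $|\av{KF}|\le2\cut K\mx F$ for all $K,F$.
\item (Alon and Naor.) A deterministic polynomial-time algorithm finds sign vectors with $\av{K\,(xy^\top)}\ge c_0\cut K$, where $c_0>0$ is an absolute constant.
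\end{enumerate}
\end{lemma}

Until Section~\ref{sec.pattern}, $W$ is any pattern of discrepancy $\omega$. A processed cell has area at least $\beta$, so on that cell $\cut{W-1}\le\omega/\beta=\beta$. In particular $\av W\le2$, and Lemma~\ref{lem.known} gives
\begin{equation}\label{eq.transfer}
|\av{WFH}-\av{FH}|\le32\beta k^4\le\eps\qquad\text{whenever }\mx F,\mx H\le4k^2 .
\end{equation}

\begin{lemma}\label{lem.reg}
Suppose $W'\ge0$, $\cut{W'-1}\le\beta$, $0\le K\le k^8W'$ and $\av K\le10$. In polynomial time one can partition the rows and the columns of $K$ into $k^{O(1/\eps^2)}$ parts with the following property. For any refinements of these partitions, and any $x,y$ with entries in $[-1,1]$,
$$
|\av{K\,(xy^\top-\tilde x\tilde y^\top)}|\le4\eps,
$$
where $\tilde x,\tilde y$ are obtained by averaging $x,y$ over the parts of the refinements.
\end{lemma}

\begin{IEEEproof}
Start with the trivial partitions. For a product $\mathcal C$ of two parts, write $K(\mathcal C)=\av{K\one_{\mathcal C}}$, and likewise for $W'$. Let $\Xi$ equal $K(\mathcal C)/W'(\mathcal C)\in[0,k^8]$ on $\mathcal C$, with $0/0=0$. The potential
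$$
\sum_{\mathcal C}K(\mathcal C)\log\frac{K(\mathcal C)}{W'(\mathcal C)}=\av{W'\,\Xi\log\Xi}
$$
lies between $-1$ and $80\log k$.

Apply the algorithm of Alon and Naor to $K-W'\circ\Xi$. If it finds a value of at least $c_0\eps$, refine the partitions by the two sign vectors. The potential increases by the relative entropy between the measures that $K$ and $W'\circ\Xi$ induce on the new products. These measures have the same total mass, at most $10$, and their $\ell_1$ distance is at least $c_0\eps$. By Pinsker's inequality the increase is at least $(c_0\eps)^2/20$.

The process therefore stops after $O(\eps^{-2}\log k)$ rounds, with $k^{O(1/\eps^2)}$ parts and $\cut{K-W'\circ\Xi}\le\eps$. Summing over products gives $\cut{W'\circ\Xi-\Xi}\le\beta k^{O(1/\eps^2)}\le\eps$. Thus $\cut{K-\Xi}\le2\eps$. The claim follows because $\av{\Xi\,(xy^\top)}=\av{\Xi\,(\tilde x\tilde y^\top)}$.
\end{IEEEproof}

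\subsection{Balanced Cells}

\begin{lemma}\label{lem.terminate}
Each move decreases $\Phi$ by at least $1/(6mn)$. Balancing ends after at most $6mnt^2\log(1+\max_{ij}M_{ij}^2)$ moves.
\end{lemma}

\begin{IEEEproof}
Since $g(\sigma)/\sigma$ is continuous and nonincreasing, $f$ is continuously differentiable and concave, with $0\le f'\le mn/2$. Hence $\tr f(\cdot)$ is concave on positive semidefinite matrices and lies below its tangents. Also $G=2Zf'(Z^\top Z)$.

Multiplying $u_i$ by $\theta$ adds $(\theta^2-1)z_iz_i^\top$ to $Z^\top Z$, where $z_i^\top$ is row $i$ of $Z$. So the first term of $\Phi$ changes by at most $(\theta^2-1)P_{ii}/2$. The inequality $\log(1+y)\le y$ gives $\ell(\theta x)-\ell(x)\le(\theta^2-1)\phi(x)/2$. The change in $\Phi$ is therefore at most
$$
\frac1{|A|}\Big(\frac{\theta^2-1}2\,h_i-k\log\theta\Big).
$$
This is below $-k/(20|A|)$ for both (a) and (b). Columns are treated in the same way.

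Replacing $Y$ by $Y+H$ changes the first term by at most $\tr(G^\top\ol H)+\frac{mn}2\|H\|_2^2$. Since $|\ell''|\le1$ and $W_{ij}\le2mn$, the second term changes by at most $-\av{W\psi(E)H}+mn\|H\|_2^2$. For $H=\Gamma/(3mn)$ the sum of these bounds is $-\|\Gamma\|_2^2/(6mn)$.

Finally $\Phi\ge0$, and its initial value is $\av{W\ell(M)}\le t^2\log(1+\max_{ij}M_{ij}^2)$.
\end{IEEEproof}

From now on, all quantities refer to a processed cell after balancing. Let $\rho=\rank(Z_1)$.

\begin{lemma}\label{lem.balanced}
The following statements hold, as do their counterparts for columns.
\begin{enumerate}
\item $UU^\top\preceq P$, $\ Z_2Z_2^\top\preceq P\preceq\Id$, and $P_{ii}\le2k/|A|$. In particular $\rho\le2k$, and every row of $Y_2\circ Y_2$ has average at most $2k$.
\item $\mx{Y_2}\le3k^2$.
\item $\tr P+\av{W\phi(E)}\le2k$. If $|A^\circ|<|A|/2$, this sum is at least $k/8$.
\item $K_1$ has entries at most $4k$ and row averages at most $2$.
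\item Entrywise, $K_3\le\frac2kW\circ\min((E+Y_2)^2,t^2)$. For $z\in[0,1]^A$ we have $\av{K_3\,(z\one^\top)}\le8\av z+\eps$.
\end{enumerate}
Consequently Lemma~\ref{lem.reg} applies to $K_1$ and $K_2$ with $W'=1$, and to $K_3$ with $W'=W$.
\end{lemma}

\begin{IEEEproof}
1) The eigenvalues of $P$ are the numbers $\sigma g(\sigma)$. They equal $1$ for $\sigma>1$, and lie in $[\sigma^2,1]$ for $\sigma\le1$. The bound on $P_{ii}$ holds because move (a) does not apply.

2) For $1/(kmn)\le\sigma\le1$ we have $g(\sigma)\ge1/k$. Hence $(Z_2Z_2^\top)^{1/2}\preceq kP+\Id/(kmn)$, and the diagonal entries of this matrix are at most $3k^2/|A|$. The same holds for columns. Now factor $Z_2$ by giving the square root of each singular value to each side of its SVD.

3) The sum is the average row load. All loads are at most $2k$, and rows outside $A^\circ$ have load at least $k/4$.

4) Use $|P_{ii'}|\le2k/|A|$ and $\sum_{i'}P_{ii'}^2\le P_{ii}$.

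5) The function $\log(1+x^2/t^2)$ is $(1/t)$-Lipschitz, and $|Y_2|\le t/2$ entrywise. So $kK_3\le2W\circ\phi(E+Y_2)$, which gives the first claim. We also have $kK_3\le2W\circ\phi(E)+2W\circ Y_2\circ Y_2$. The second claim follows from the load bound, part 1) and (\ref{eq.transfer}).
\end{IEEEproof}

\subsection{The Oracle Problem}

Fix a rectangle $I\times J$ and a matrix $L$ of rank at most $r$ on it. Within a cell, we write $I$ and $J$ for $I\cap A$ and $J\cap B$. On $I\times J$ define
$$
L'=D_uLD_v,\qquad N'=D_u(M-L)D_v,\qquad \nu=\min(|N'|,t),
$$
\begin{equation}\label{eq.theta}
\Theta=L'-Y_1=E+Y_2-N',
\end{equation}
and extend these four matrices by zero to the cell. We allow $M\ne L$ even in the noiseless case, because unobserved positions have been filled with zeros.

\begin{definition}
A processed cell is {\em quiet} if $\|\nu\|_W^2\le2\eps k$.
\end{definition}

The error $\Theta$ may have huge entries that the sample misses. The next lemma confines them to a few rows and columns.

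\begin{lemma}\label{lem.oracle}
In a quiet cell there are $I'\subseteq I$ and $J'\subseteq J$, with $|I\setminus I'|\le C|A|/k$ and $|J\setminus J'|\le C|B|/k$, such that the restriction $\Theta'$ of $\Theta$ to $I'\times J'$, extended by zero, satisfies
$$
\mx{\Theta'}\le k^2,\qquad \|\Theta'\|_2^2\le Ck .
$$
\end{lemma}

\begin{IEEEproof}
Consider
$$
\text{\bf Oracle Problem:}\qquad
\begin{array}{ll}
\text{Minimize:}&\|D_x\ol\Theta D_y\|_*-k^2\av{\log x}-k^2\av{\log y}\\
\text{Subject to:}&x\in(0,1]^A,\quad y\in(0,1]^B .
\end{array}
$$
The logarithmic terms ensure that a minimizer exists. At the minimizer put $\Theta_*=D_x\Theta D_y$, and let $\ol\Theta_*=U_*\Sigma_*V_*^\top$ be an SVD. The rank is constant for positive $x,y$, so the nuclear norm is differentiable in these variables. Its derivative in $\log x_i$ is $(U_*\Sigma_*U_*^\top)_{ii}$. Optimality gives
$$
(U_*\Sigma_*U_*^\top)_{ii}\le k^2/|A|,\qquad\text{with equality if }x_i<1,
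$$
and likewise for columns. It follows that $\mx{\Theta_*}\le k^2$. It also follows that the fraction of rows with $x_i<1$, and of columns with $y_j<1$, is at most $\|\ol\Theta_*\|_*/k^2$.

By (\ref{eq.theta}), entrywise,
$$
|\Theta_*|\le\min(|\Theta|,t)\le\min(|E|,t)+|Y_2|+\nu .
$$
Each term on the right has $\|\cdot\|_W^2=O(k)$, by Lemma~\ref{lem.balanced}, (\ref{eq.transfer}) and quietness. Using (\ref{eq.transfer}) again, $\|\Theta_*\|_2^2=O(k)$. The rank of $\Theta_*$ is at most $r+\rho\le3k$, so $\|\ol\Theta_*\|_*=O(k)$. Take $I'=\{i\in I:x_i=1\}$ and $J'=\{j\in J:y_j=1\}$.
\end{IEEEproof}

Let $D$ and $D'$ be the coordinate projections onto $I'$ and $J'$, and put
$$
\Delta=D(L'-Y)D'=\Theta'-DY_2D' .
$$
Then $\mx\Delta\le4k^2$. Stationarity lets us replace this unknown matrix by the known matrix $G$.

\begin{lemma}\label{lem.stationary}
In a quiet cell, every $H$ supported on $I'\times J'$ with $\mx H\le k^2$ satisfies
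$$
\big|\tr\big(\ol H^\top(\ol\Delta-G)\big)\big|\le C\sqrt{\eps k}\,(\|H\|_2+1).
$$
\end{lemma}

\begin{IEEEproof}
On $I'\times J'$ we have $E=\Delta+N'$. Hence, entrywise on that set,
$$
|\psi(E)-\Delta|\le|\psi(E)-\psi(\Delta)|+|\psi(\Delta)-\Delta|\le\nu+(4k^2)^3/t^2\le\nu+1 .
$$
The trace in the statement equals
$$
\big(\av{\Delta H}-\av{W\Delta H}\big)+\av{W(\Delta-\psi(E))H}+\av{\Gamma H}.
$$
In absolute value, the first term is at most $\eps$ by (\ref{eq.transfer}). The second is at most $\|\nu+1\|_W\|H\|_W$, where $\|\nu+1\|_W=O(\sqrt{\eps k})$ and $\|H\|_W\le\|H\|_2+1$. The third is at most $\|H\|_2$, because move (c) does not apply.
\end{IEEEproof}

\subsection{A Failed Fit Reveals the Inliers}

Let $a=|I|/|A|$ and $b=|J|/|B|$. Call a processed cell {\em thin} if $ab<\eta$, and {\em good} if it is quiet and not thin. A tilde now denotes averaging over the parts of $\mathcal A$ or $\mathcal B$.

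\begin{theorem}\label{thm.dichotomy}
In a good cell, at least one of the following holds:
\begin{enumerate}
\item[(i)] $|A^\circ|\ge|A|/2$ and $|B^\circ|\ge|B|/2$;
\item[(ii)] $\av{(\tilde\one_I-a)^2}+\av{(\tilde\one_J-b)^2}\ge\eps^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that both fail. We first show that the fit has few large singular values. We then bound the mass of $K_3$ on $I'\times J'$ from above and from below, and reach a contradiction.

Let $x=\one_{I'}$ and $y=\one_{J'}$. Since (ii) fails and $C/k\le\eps$,
\begin{equation}\label{eq.flat}
\av{|\tilde x-a|}\le2\eps,\qquad\av{|\tilde y-b|}\le2\eps .
\end{equation}

{\bf Step 1: $D$ and $D'$ act almost as scalars on the fit.} Put $F=D-a\,\Id$. By Lemma~\ref{lem.reg}, Lemma~\ref{lem.balanced}(4) and (\ref{eq.flat}),
$$
\tfrac1k\tr(PFPF)=\av{K_1\,((x-a)(x-a)^\top)}\le4\eps+2\av{|\tilde x-a|}\le8\eps .
$$
The expression $\tr(P_1FP_2F)$ is monotone in each of the positive semidefinite matrices $P_1$ and $P_2$. Lemma~\ref{lem.balanced}(1), and the same argument for $K_2$, therefore give
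\begin{equation}\label{eq.scalar}
\|U^\top DU-a\,\Id\|_F^2\le8\eps k,\qquad \|V^\top D'V-b\,\Id\|_F^2\le8\eps k,\qquad \|U^\top DZ_2\|_F^2\le8\eps k .
\end{equation}
The last bound uses $U^\top Z_2=0$.

{\bf Step 2: $\rho=O(\eps k/\eta^2)$.} For a $\rho\times\rho$ matrix $\Lambda$ with $\|\Lambda\|_F\le1$, define $H$ by $\ol H=DU\Lambda V^\top D'$. Then $\|H\|_2\le1$, and $\mx H\le2k$ by Lemma~\ref{lem.balanced}(1). Applying Lemma~\ref{lem.stationary} to all such $H$ yields
\begin{equation}\label{eq.frob}
\|U^\top(\ol\Delta-DGD')V\|_F^2=O(\eps k).
\end{equation}
We have $g(\sigma)=1/\sigma$ for $\sigma>1$, and $0\le g(\sigma)-\sigma\le1/k$ for $\sigma\le1$. So
$$
Z+G=U(\Sigma+\Sigma^{-1})V^\top+2Z_2+G_0,\qquad\|G_0\|\le1/k .
$$
Substituting this into $D\ol{L'}D'=D(Z+G)D'+(\ol\Delta-DGD')$ gives
\begin{equation}\label{eq.key}
\begin{split}
(U^\top DU)(\Sigma+\Sigma^{-1})(V^\top D'V)={}&U^\top D\ol{L'}D'V-U^\top DG_0D'V\\
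&-2U^\top DZ_2D'V-U^\top(\ol\Delta-DGD')V .
\end{split}
\end{equation}
We count the singular values of this matrix that are at least $\eta/2$.

On the right, the first term has rank at most $r$, and the second has spectral norm at most $\eta/4$. The last two have squared Frobenius norm $O(\eps k)$, by (\ref{eq.scalar}) and (\ref{eq.frob}). The count is therefore at most $r+O(\eps k/\eta^2)$.

On the left, $a,b\ge\eta$. By (\ref{eq.scalar}), at most $32\eps k/\eta^2$ eigenvalues of $U^\top DU$ are below $a/2$, and at most that many eigenvalues of $V^\top D'V$ are below $b/2$. Raising them to $a/2$ and $b/2$ changes the product by a matrix of rank at most $64\eps k/\eta^2$. Since $\Sigma+\Sigma^{-1}\succeq2\,\Id$, all $\rho$ singular values of the modified product are at least $ab/2\ge\eta/2$. So the count is at least $\rho-64\eps k/\eta^2$, and the claim follows. No upper bound on $\Sigma$ was used here, which is why no condition number appears in our results.

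{\bf Step 3: $K_3$ has little mass on $I'\times J'$.} The matrix $\Theta'=\Delta+DY_2D'$ has rank at most $r+\rho$, and $\|G+Z_2\|\le2$. Lemma~\ref{lem.stationary} with $H=\Theta'$ gives
\begin{align*}
\|\Theta'\|_2^2&\le\tr\big(\ol{\Theta'}^\top(G+Z_2)\big)+C\sqrt{\eps k}\,(\|\Theta'\|_2+1)\\
&\le2\sqrt{r+\rho}\,\|\Theta'\|_2+C\sqrt{\eps k}\,(\|\Theta'\|_2+1).
\end{align*}
By Step 2, $\|\Theta'\|_2^2=O(\eps k/\eta^2)$. On $I'\times J'$ we have $E+Y_2=\Theta'+N'$. Lemma~\ref{lem.balanced}(5) and (\ref{eq.transfer}) now give
\begin{equation}\label{eq.upper}
\av{K_3\,(xy^\top)}\le\frac4k\big(\|\Theta'\|_W^2+\|\nu\|_W^2\big)=O(\eps/\eta^2).
\end{equation}

{\bf Step 4: $K_3$ has much mass on $I'\times J'$.} Expand the square in (\ref{eq.kernels}) and drop its last term. Using $\|\Gamma\|_2\le1$ and $\|Y_2\|_2^2\le2k$, we get
$$
k\av{K_3}\ge\av{W\phi(E)}+2\av{W\psi(E)Y_2}\ge\av{W\phi(E)}+2\,\tr(G^\top Z_2)-2\sqrt{2k}.
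$$
Here $\tr(G^\top Z_2)=\tr P-\rho\ge0$. Since (i) fails, Lemma~\ref{lem.balanced}(3) and Step 2 give
$$
k\av{K_3}\ge k/8-\rho-2\sqrt{2k}\ge k/10 .
$$
We have $|\tilde x_i\tilde y_j-ab|\le|\tilde x_i-a|+|\tilde y_j-b|$. By Lemma~\ref{lem.reg}, Lemma~\ref{lem.balanced}(5) and (\ref{eq.flat}),
$$
\av{K_3\,(xy^\top)}\ge\av{K_3\,(\tilde x\tilde y^\top)}-4\eps\ge ab\av{K_3}-38\eps\ge\eta/10-38\eps .
$$
Since $\eps=c\eta^3$, this contradicts (\ref{eq.upper}) when $c$ is small enough.
\end{IEEEproof}

\subsection{Summing over the Cells}

We return to the whole rectangle $I\times J$. Let $\mathcal G$ be the union, over the good cells, of the sets $(A^\circ\cap I')\times(B^\circ\cap J')$. On such a set all weights equal $1$. In the original units of $M$, this means that
\begin{equation}\label{eq.error}
L-\hat X=\Theta'/s\qquad\text{on }(A^\circ\cap I')\times(B^\circ\cap J').
\end{equation}
This identity holds in every quiet cell, whether thin or not.

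\begin{lemma}\label{lem.global}
The areas of the good cells sum to at most $3/\eps^2$. If the union of the processed cells that are not quiet has area at most $\eta$, then $\mathcal G$ omits at most $\delta mn$ positions of $I\times J$.
\end{lemma}

\begin{IEEEproof}
The rectangles $A^\circ\times B^\circ$ of different cells are disjoint. So the cells satisfying (i) in Theorem~\ref{thm.dichotomy} have total area at most $4$.

Give a partition of $[m]\times[n]$ into rectangles the energy $\sum\text{area}\cdot(a^2+b^2)$, where $a$ and $b$ are the densities of $I$ and $J$ in the sides of each rectangle. The energy lies in $[0,2]$. Splitting a cell by $\mathcal A$ and $\mathcal B$ increases it by the area of the cell times the left side of (ii). So the cells satisfying (ii) have total area at most $2/\eps^2$. This proves the first claim.

Now follow the chain of cells containing a position of $I\times J$. If the position is not in $\mathcal G$, then one of five things happens.
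\begin{enumerate}
\item The chain reaches a cell of area below $\beta$. There are $k^{O(T/\eps^2)}$ cells in all, so these positions have area at most $\eta$ by the choice of $C_1$.
\item The chain contains a thin cell. The maximal thin cells are disjoint, so the positions of $I\times J$ in them have area at most $\eta$.
\item The chain contains a processed cell that is not quiet. By assumption this accounts for area at most $\eta$.
\item The chain contains $T$ good cells. This accounts for area at most $3/(\eps^2T)\le\eta$.
\item The position is in a row or column removed from a good cell by Lemma~\ref{lem.oracle}. This accounts for area at most $(2C/k)(3/\eps^2)\le\eta$.
\end{enumerate}
The total is at most $5\eta=\delta$.
\end{IEEEproof}

\subsection{Constructing the Pattern}\label{sec.pattern}

Because the adversary controls part of $\Omega$, there may be no pattern of small discrepancy supported on $\Omega$. We therefore allow weight on unobserved positions, and show that very little of it falls in any sampled rectangle.

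\begin{lemma}\label{lem.margin}
Let $p\min(m,n)\ge C/\omega^4$. With probability at least $1-2e^{-(m+n)}$, every $F$ with $\mx F\le2/\omega$ and $F\le0$ on $\Omega_0$ exceeds $1/2$ on a set of area at most $\omega/2$.
\end{lemma}

\begin{IEEEproof}
Suppose $F$ is a counterexample. By Lemma~\ref{lem.known}, $F$ is the expectation of $(4/\omega)xy^\top$ for some random sign vectors. Let $\hat F$ be the average of $q=\lceil25600/\omega^3\rceil$ independent copies. By Chebyshev's inequality, each entry has $|\hat F_{ij}-F_{ij}|\ge1/4$ with probability at most $\omega/100$. By Markov's inequality, for some outcome this happens on at most a $0.03\omega$ fraction of $[m]\times[n]$, and on at most the same fraction of $\Omega_0$.

The set $\{\hat F>1/4\}$ then has area at least $0.4\omega$. If $|\Omega_0|\le2pmn$, it contains at most $0.06\omega pmn$ positions of $\Omega_0$. For a fixed set of this area, that event has probability at most $e^{-\omega pmn/20}$, by Chernoff's bound. There are at most $2^{q(m+n)}$ possible matrices $\hat F$. Also, $|\Omega_0|>2pmn$ has probability at most $e^{-pmn/3}$. A union bound completes the proof.
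\end{IEEEproof}

We take $W$ to be a solution, up to additive error $\omega/4$, of the program
\begin{equation}\label{eq.sdp}
\begin{array}{ll}
\text{Minimize:}&\av{W\one_{\Omega^c}}+\max\{\av{F(1-W)}:\mx F\le2/\omega\}\\
\text{Subject to:}&W\ge0,\qquad W\le1\text{ on }\Omega^c .
\end{array}
\end{equation}
Averages here are over $[m]\times[n]$. The max-norm ball has a semidefinite description, so $W$ can be found in polynomial time.

\begin{lemma}\label{lem.pattern}
The matrix $W$ has discrepancy $\omega$. On the event of Lemma~\ref{lem.margin}, every sampled rectangle satisfies $\av{W\one_{(I\times J)\setminus\Omega}}\le\omega$.
\end{lemma}

\begin{IEEEproof}
The all-ones matrix has objective value at most $1$. Hence $(2/\omega)\cut{W-1}\le1+\omega/4$, which gives the first claim.

By the minimax theorem we may exchange the minimum and the maximum in (\ref{eq.sdp}). For fixed $F$, the infimum over $W$ is $-\infty$ unless $F\le0$ on $\Omega$. So there is an $F$, with $\mx F\le2/\omega$ and $F\le0$ on $\Omega$, for which the optimal value is
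$$
\mathrm{OPT}=\av F-\av{(F-1)_+\one_{\Omega^c}} .
$$
The objective value of our $W$ is at least
$$
\av F+\av{W(1-F)\one_{\Omega^c}}\ge\mathrm{OPT}+\av{W(1-F)_+\one_{\Omega^c}} .
$$
The last term is thus at most $\omega/4$. So the unobserved positions with $F\le1/2$ contribute at most $\omega/2$ to $\av{W\one_{(I\times J)\setminus\Omega}}$.

The matrix $F\circ\one_{I\times J}$ is nonpositive on $\Omega_0$. By Lemma~\ref{lem.margin}, the positions of $I\times J$ with $F>1/2$ have area at most $\omega/2$. Since $W\le1$ off $\Omega$, they also contribute at most $\omega/2$.
\end{IEEEproof}

We can now finish the proof of Theorem~\ref{thm.exact}. The assumption on $p$ implies that of Lemma~\ref{lem.margin}. Let $I\times J$ be sampled, and let $L$ be the true submatrix. After zero filling, the input differs from $L$ only on $(I\times J)\setminus\Omega$. By Lemma~\ref{lem.pattern}, every processed cell has
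$$
\|\nu\|_W^2\le t^2\omega/\beta\le1,
$$
and so is quiet. By Lemma~\ref{lem.global}, $\mathcal G$ omits at most $\delta mn$ positions of $I\times J$. With $\xi=k^{-3}$ we have $s\ge k^3$. Then (\ref{eq.error}) and Lemma~\ref{lem.oracle} give $|\hat X-L|\le k^2/s<1/2$ on $\mathcal G$, so rounding is exact there. The running time is verified in Section~\ref{sec.impl}.

\section{Proof of Theorem~\ref{thm.noise}: The Case of Noise}

The output is a sum of $k^{O(T/\eps^2)}$ matrices of rank at most $2k$, so its rank is at most $R$.

Extend $N$ by zero outside $I\times J$. The average of $W\circ(sN)^2$ over $[m]\times[n]$ is at most $s^2\xi^2=\eps\eta k$. Call a cell noisy if the average over that cell exceeds $\eps k$. The maximal noisy cells are disjoint, so their union has area at most $\eta$.

In a processed cell that is not noisy, we have $\nu\le s|N|$ off the support of $S$, and $\nu\le t$ on it. Hence
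$$
\|\nu\|_W^2\le\eps k+t^2\omega/\beta\le2\eps k,
$$
and the cell is quiet. By Lemma~\ref{lem.global}, $\mathcal G$ omits at most $\delta mn$ positions of $I\times J$. By (\ref{eq.error}) and Lemmas~\ref{lem.oracle} and~\ref{lem.global},
$$
\frac1{mn}\sum_{\mathcal G}(\hat X_{ij}-L_{ij})^2\le\frac{Ck}{s^2}\cdot\frac3{\eps^2}=\frac{3C\xi^2}{\eps^3\eta}=O(\xi^2/\delta^{10}).
$$
Together with the next section, this proves Theorem~\ref{thm.noise}.

\section{Implementation Issues}\label{sec.impl}

Cells of equal depth are disjoint, so at most $Tmn$ cells are processed. Each needs polynomially many moves, by Lemma~\ref{lem.terminate}, and $O(\eps^{-2}\log k)$ calls to the algorithm of Alon and Naor. Each move costs one SVD. The large exponent in $R$ thus affects the sample size and the rank of the output, but not the degree of the running time.

Polynomial precision suffices. Every term of (\ref{eq.obj}) is nonnegative, $\Phi$ never increases, and $f(\sigma^2)\ge\log\sigma$. Hence $\log(1/u_i)$, $\log(1/v_j)$ and $\log(1+\|X\|)$ stay polynomially bounded. After move (c), we can therefore round $X$ to polynomially many bits and keep half of the guaranteed decrease. Each move still makes inverse-polynomial progress if its threshold is relaxed by one percent, so approximate tests can enforce the stated stopping conditions.

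For rational $Y$, the distinct eigenvalues of $Z^\top Z$ are separated from each other, and from $1$ unless equal to it, by $2^{-\mathrm{poly}}$. So $Y_1$ and the matrices (\ref{eq.kernels}) can be computed to any polynomial number of bits, which is enough for Lemma~\ref{lem.reg} and for the output.

We have not optimized the exponents, and we do not propose the parameters (\ref{eq.par}) for practical use.

\section{Conclusion and Future Direction}

Every large low-rank submatrix of an arbitrary matrix can be completed almost everywhere, to any precision, in polynomial time and from a sparse sample. The inliers need not be a majority in either direction, and they need not be incoherent. When the submatrix is in general position and the outliers are generic, the subspace and the identities of all outliers can be recovered as well.

The main open question is quantitative. Our sample size is $n\,r^{C(\delta)}$ for $r\ge2$, because each split shrinks a cell by a factor polynomial in $r$. We do not know whether an efficient algorithm can work with $C(\delta)\,nr$ samples, up to logarithms. It would also be interesting to know whether a single convex program can replace the recursion.

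\appendices

\section{Generic Outliers: Proof of Theorem~\ref{thm.generic}}\label{app.generic}

An unread outlier entry cannot be predicted exactly. So each correct prediction on a fresh sample certifies an inlier row and an inlier column. We use this to find a clean part of the matrix, and then extend it by linear algebra.

Take $\delta=\alpha^2/2$ in (\ref{eq.par}), and put $\lambda=\delta\eps^2/3\ge\beta$. By randomly discarding and labelling observations, form disjoint samples $\Omega_1,\dots,\Omega_4$. Independently for each position, it is placed in any given one of them with probability
$$
p'=\frac{C\log(mn)}{\omega^{4}\min(m,n)} .
$$
The hypothesis gives $12p'/\beta^2\le p\le1$, so this is possible and $p'\le\beta^2/12$.

We read the samples in order. Given the earlier samples, the next one contains each unread position independently with a common probability of at least $p'$. The unread outlier entries keep their original distribution. Below, ``with high probability'' means with probability $1-O(1/(mn))$. By Chernoff's bound, with high probability the first three samples occupy at most a $\beta^2/2$ fraction of every row and column.

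{\bf Step 1: Prediction.} Run the algorithm of Theorem~\ref{thm.exact} on $\Omega_1$, and let $\hat X$ be its rounded output. As shown in Section~\ref{sec.pattern}, with high probability every processed cell is quiet and has $\hat X=L$ on $(A^\circ\cap I')\times(B^\circ\cap J')$.

The set $\mathcal G$ has area at least $\alpha^2-\delta=\delta$, and the good cells have total area at most $3/\eps^2$. So in some cell
\begin{equation}\label{eq.cell}
|A^\circ\cap I'|\ge\lambda|A|\ge\beta^2m,\qquad|B^\circ\cap J'|\ge\lambda|B|\ge\beta^2n .
\end{equation}

{\bf Step 2: Certification.} A {\em match} is a position of $\Omega_2$ at which $\hat X=M$. With high probability no match lies outside $I\times J$. For each processed cell, let $A_1\subseteq A^\circ$ and $B_1\subseteq B^\circ$ be the rows and columns that contain a match. Then $A_1\subseteq I$ and $B_1\subseteq J$.

In the cell (\ref{eq.cell}), every row of $A^\circ\cap I'$ has at least $\beta^2n/2$ correctly predicted positions outside $\Omega_1$. With high probability each such row contains a match, and likewise for columns. The algorithm can therefore select a cell with $|A_1|\ge\lambda|A|$ and $|B_1|\ge\lambda|B|$. In any such cell, Lemma~\ref{lem.oracle} shows that the fraction of $A_1$ outside $I'$, and of $B_1$ outside $J'$, is at most
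$$
\frac{C}{k\lambda}\le\frac{3C\eps}{\delta r}\le\frac1{100r},
$$
provided $c$ is small enough.

{\bf Step 3: The columns.} Choose a set $J_1$ of $r$ random columns of $B_1$. With probability at least $0.99$ it lies in $J'$; assume that it does. Then $\hat U=\hat X_{A_1\times J_1}$ agrees with $L$ on the rows in $I'$. For $j\in J$, let $w_j\in\R^r$ be the unique vector with $L_{I\times\{j\}}=L_{I\times J_1}w_j$.

For each $j\in[n]$, consider the rows $i\in A_1$ with $(i,j)\in\Omega_3$. At least half of $A_1\times\{j\}$ was still unread. So by Chernoff's bound, with high probability, for every $j$ there are at least $100r$ such rows, and at most a $1/(25r)$ fraction of them lie outside $I'$. Divide these rows into groups of $r+1$, discarding the remainder. More than half of the groups lie in $I'$.

A group $\mathcal T$ {\em votes for} $w$ if the corresponding rows $\hat U_{\mathcal T}$ have rank $r$ and $\hat U_{\mathcal T}w=M_{\mathcal T\times\{j\}}$. If $j\in J$, every group inside $I'$ votes for $w_j$, because the minors of $L$ are nonzero. If $j\notin J$, a vote requires a fixed nontrivial linear relation among freshly read outlier entries. This has probability at most $(mn)^{-2}$, and there are at most $mn$ groups in all. With high probability, then, the columns that receive votes are exactly those in $J$, and the majority vote gives each $w_j$.

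{\bf Step 4: The rows.} Any $r$ of the vectors $w_j$ are linearly independent, again because the minors of $L$ are nonzero. With high probability every row $i$ has at least $r+1$ positions of $\Omega_4$ in the columns $J$. Take $r+1$ of them, and try to solve $z^\top w_j=M_{ij}$ there. For $i\in I$, the unique solution is row $i$ of $L_{I\times J_1}$. For $i\notin I$, a solution exists with probability at most $(mn)^{-2}$.

This identifies $I$ and determines every entry of $L$. The total failure probability is at most $0.01+O(1/(mn))$, which is below $0.1$ because $p\le1$ forces $m$ and $n$ to be large.

\end{document}
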